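# The Worst-Case Delay Limit of Weight Adjustment in Single-Hop Network Optimization: Momentum Misses It, a Barrier Attains It

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One way to shorten the queues of joint congestion control and MaxWeight scheduling is to keep both components and change only how their common weights are computed. Liu (SIGMETRICS 2016) reported that Nesterov momentum, used in this way, gives utility gap $O(1/K)$ with queue-length $O(\sqrt K)$. We determine the worst-case limit of this approach for single-hop networks with finitely many i.i.d. channel states, strongly concave utilities, bounded injections and positive optimal rates. We show that: i) on a fixed two-link downlink, every rule that computes the weights from the past needs queue-length $\Omega(\sqrt K)$ for gap $O(1/K)$, even if it knows the channel statistics; ii) on the same downlink, with thrice continuously differentiable utilities, the Nesterov and heavy-ball updates need queue-length $\Omega(K)$ for that gap under every constant choice of their parameters, so the reported trade-off does not hold; and iii) a new local update with a logarithmic barrier attains gap $O(1/K)$ on every network in the model without knowing the statistics, with mean queue-length $O(\sqrt K)$ at all times. Its convergence time, measured by window-averaged mean-square rate error, is $O(K)$, which is also worst-case optimal.

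**CCS Concepts:** Networks → Network control algorithms; Network performance analysis.

## 1. INTRODUCTION

In queue-length-based control algorithms (QCA) [3, 4], one vector of weights drives a MaxWeight scheduler and a dual congestion controller. When the weights are the queue-lengths, a utility gap $O(1/K)$ costs $O(K)$ queued packets. Liu [1] proposed to compute the weights by a Nesterov recursion with momentum parameter $\beta$, following a heavy-ball version in [2]. The central claim of [1] is that $\beta=1-O(1/\sqrt K)$ improves the trade-off to $[O(1/K),O(\sqrt K)]$, as part of a three-way trade-off with convergence speed.

This invites the question of how much further a better weight update could go. The usual square-root lower bound [5] does not answer it. That bound charges for fluctuations of the control through a strictly convex cost. In [1] the rate regions are polytopes and utility depends only on average rates, so fluctuations can be free. Indeed, other controller architectures achieve logarithmic delay in such models [7].

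We show that sharing one weight vector creates an obstruction of its own. Under the assumptions of Section 3, our results are the following.

- **A limit for all weight rules.** Take two users with the same utility, one always connected and the other connected half of the time. Every weight rule with gap $\epsilon$ has queue-length $\Omega(1/\sqrt\epsilon)$. The rule may be nonlinear, randomized, of unbounded memory, and tailored to the statistics. It must only fix the weights before seeing the current channel state, as in [1]. A controller outside this class has gap zero and queue-length one on the same network.

- **The exact order for momentum.** On this network, with $C^3$ utilities, the Nesterov and heavy-ball rules have gap $\Theta(1/V)$ and queue-length $\Theta(V)$ as $V=(1-\beta)K$ grows, uniformly in $K$ and $\beta$. No constant tuning improves the order of the QCA trade-off. At $\beta=1-1/\sqrt K$, the gap is $\Theta(1/\sqrt K)$.

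- **A rule that attains the limit.** A barrier rule with one register per link achieves $[O(1/K),O(\sqrt K)]$ on every network in the model. There is no logarithmic factor and no packet dropping, and the queue bound covers the transient. The rule also converges in the best worst-case order of time, so the optimal utility–delay order need not be paid for with slower convergence.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 contains the algorithms, theorems and proofs, and Section 5 concludes.

**Notation:** We write $v^{\pm}=\max\{\pm v,0\}$ and $\Delta X[t]=X[t+1]-X[t]$, and drop the index $t$ when convenient. The norm $\|\cdot\|$ is Euclidean. Positive constants $c,C$ may change from line to line. They may depend on the network, but never on time, on the weight rule or on its parameters.

## 2. RELATED WORK

**Lower bounds:** Berry and Gallager [5] proved the square-root law for a strictly convex power cost, and Neely [6] extended it to many users. Qu and Varma [11] give matching bounds for one queue with a controlled arrival rate. Our Lemma 1 is a version of the principle behind these results: a short queue needs a substantial drift. The new ingredient in Theorem 1 is the reason why drift is expensive.

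**Delay reduction:** Neely [7] obtains logarithmic delay with a different flow controller. Yu and Neely [12] obtain bounded queues for fixed link capacities using proximal decisions. Neither scheme is a weight rule in our sense.

Among schemes that shift the multipliers, Huang and Neely [8] obtain $O(\log^2K)$ for locally polyhedral dual functions and $O(\sqrt K\log^2K)$ for locally smooth ones, with some packet dropping. The shift is learned online in [9, 10]. In particular, Chen, Ling and Giannakis [10] obtain $O(\sqrt K\log^2K)$ without statistics when the cost is strongly convex in all decisions. In the present model the dual function is in general neither smooth nor polyhedral. Theorem 3 covers this case and has no logarithmic factor.

Our rule combines known ingredients. A drift of order $1/q$ near an empty queue removes the logarithm for a single queue with known service rate in [11]. Singular congestion functions appear in mirror backpressure [13], and prices that integrate rate and queue mismatch appear in REM [14].

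**Momentum under noise:** For smooth strongly convex problems and $\beta$ bounded away from one, Yuan, Ying and Sayed [15] show that momentum acts like a step-size enlarged by $1/(1-\beta)$. Citing this, [10] already cautioned that momentum increases the steady-state error of network algorithms. That equivalence does not cover $\beta\uparrow1$, the discontinuity of MaxWeight, or reflection at empty queues. Moreover, a large variance of the iterates does not by itself imply a loss in the utility of average rates. Theorem 2(ii) handles all of these points. The easier part (i) uses the auxiliary-sequence argument of [16].

## 3. NETWORK MODEL AND PROBLEM FORMULATION

**Network model:** We use the single-hop model of [1], with $N$ links. The channel states $\pi[t]$ are i.i.d. on a finite set, with probabilities $p_\pi>0$. In state $\pi$, the service vector lies in a polytope $\mathcal C_\pi\subset[0,S]^N$. The mean rate region is $\bar{\mathcal C}=\sum_\pi p_\pi\mathcal C_\pi$. Injections satisfy $a_n[t]\in[0,G]$, where $G>2S$. The queues start empty and evolve by

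$$q[t+1]=(q[t]+a[t]-s[t])^+=q[t]+a[t]-s[t]+u[t],\tag{1}$$

where $u[t]$ is the unused service, so that $0\le u[t]\le s[t]$.

Each utility $U_n$ is increasing and twice continuously differentiable on $[0,G]$, with $0<\phi\le-U_n''\le\Phi$. Let $a^*$ maximize $U(a)=\sum_nU_n(a_n)$ over $\bar{\mathcal C}$, and put $\lambda^*=\nabla U(a^*)$. Then $a^*$ also maximizes $\lambda^*\cdot s$ over $s\in\bar{\mathcal C}$. We assume throughout that $a_n^*>0$ for every $n$.

The demand of link $n$ at price $v$ is
$$\alpha_n(v)=\arg\max_{a\in[0,G]}\{U_n(a)-va\}.$$
It is nonincreasing and $1/\phi$-Lipschitz. It inverts $U_n'$ on $I_n=[U_n'(G),U_n'(0)]$ and vanishes for $v\ge U_n'(0)$.

**Weight rules:** Let $\mathcal F_t$ contain the history before slot $t$ and any private randomization, with $\pi[t]$ independent of $\mathcal F_t$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$. A *weight rule* chooses an arbitrary $\mathcal F_t$-measurable price vector $\lambda[t]\in\mathbb R_+^N$. The weights of [1] are $w[t]=K\lambda[t]$. Scheduling and congestion control then obey

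$$s[t]\in\arg\max_{s\in\mathcal C_{\pi[t]}}\lambda[t]\cdot s,\qquad \mathbb E_t\,a_n[t]=\alpha_n(\lambda_n[t]).\tag{2}$$

Ties may be broken in any way. Given $\mathcal F_t$, the injections are independent of $\pi[t]$, and their law is otherwise arbitrary. For example, they may equal their means or, for integer $G$, be randomized roundings of them.

**Problem formulation:** The utility gap and the queue-length are

$$\epsilon=\limsup_{T\to\infty}\Big[U(a^*)-U\Big(\frac1T\sum_{t<T}\mathbb E\,a[t]\Big)\Big],\qquad Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|q[t]\|_1 .$$

When the means converge, these are the steady-state quantities of [1]. As there, queue-length stands for delay, and convergence refers to the distance between the controller's rate and $a^*$. We measure this distance by

$$\mathrm{Err}(T)=\frac1T\sum_{t=T}^{2T-1}\mathbb E\|\alpha(\lambda[t])-a^*\|^2 .$$

We ask how small a weight rule can make these three quantities together.

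**A two-link downlink:** In the network $\mathcal T_r$, link 1 is always ON and link 2 is ON with probability $r$. One ON link can be served per slot, at unit rate. Thus $S=1$ and
$$\mathcal C_{\rm ON}=\mathrm{conv}\{(0,0),(1,0),(0,1)\},\qquad \mathcal C_{\rm OFF}=\mathrm{conv}\{(0,0),(1,0)\}.$$
Both links have the same utility $U_0$, with demand $\alpha_0$. We have $\bar{\mathcal C}=\{s\ge0:s_1+s_2\le1,\ s_2\le r\}$, so $a_2^*=\min\{r,1/2\}$ and $a_1^*=1-a_2^*$.

## 4. THE LIMIT OF WEIGHT ADJUSTMENT

### 4.1 The Momentum and Barrier Algorithms

**Algorithm 1: The Momentum Rule.** Fix $K>0$ and $0\le\theta\le\beta<1$. Start from $w[0]=w[-1]=\Delta q[-1]=0$. In each slot apply (2) with $\lambda[t]=w[t]/K$, and set

$$w[t+1]=\big(w[t]+\Delta q[t]+\beta(w[t]-w[t-1])+\theta(\Delta q[t]-\Delta q[t-1])\big)^+.\tag{3}$$

The choice $\theta=\beta$ is the Nesterov rule [1, Eq. (11)]. The choice $\theta=0$ is the heavy-ball rule, and $\beta=0$ is QCA.

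**Algorithm 2: The Barrier Rule.**

*Initialization:*

1. Fix $K\ge1$. Put $b=32\Phi G^2$, $q_0=b/(\phi S)$ and $k_t=(q_0/G)^2+\min\{t,K\}$.
2. Give each link a register $z_n[0]\in\mathcal Z_n=[U_n'(S),U_n'(0)]$.

*Main Loop:*

3. Each link computes $y_n[t]=q_n[t]+q_0$ and
$$\psi_n[t]=\frac{4\Phi\,y_n[t]}{k_t}-\frac{b}{y_n[t]},\qquad\lambda_n[t]=z_n[t]+\psi_n[t].\tag{4}$$
4. Schedule and inject according to (2).
5. With $\Pi$ denoting projection, each link sets
$$z_n[t+1]=\Pi_{\mathcal Z_n}\Big(z_n[t]+\frac{4\Phi\,(a_n[t]-s_n[t])+2\psi_n[t]}{k_t}\Big).\tag{5}$$

A link updates its price from its own queue, injections and offered service. The parameters depend neither on $N$ nor on the channel probabilities. We verify below that the prices are nonnegative.

### 4.2 Main Theoretical Results

We begin with the bound that applies to the whole class.

**THEOREM 1 (LIMIT FOR ALL WEIGHT RULES).** *There is $c>0$, depending only on $U_0$ and $G$, such that for all $r\in[1/4,3/4]$, every weight rule on $\mathcal T_r$ with $Q<\infty$ satisfies*
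$$1+Q\ \ge\ \frac{c}{\sqrt\epsilon+|r-1/2|}.$$

Hence gap $O(1/K)$ forces $Q=\Omega(\sqrt K)$ on $\mathcal T_{1/2}$, and also whenever $|r-1/2|=O(1/\sqrt K)$. The next theorem shows that momentum stays a full square away from this limit.

**THEOREM 2 (TRADE-OFF OF MOMENTUM).** *Run Algorithm 1 and let $V=(1-\beta)K$. The following hold with constants independent of $K$, $\beta$ and $\theta$.*

*(i) On every network, $\epsilon\le 3NG^2/(2V)$ and $\big|Q-V\|\lambda^*\|_1\big|\le C(1+\sqrt V)$.*

*(ii) On $\mathcal T_{1/2}$ with $U_0\in C^3[0,G]$,*
$$\epsilon\ge\frac{c}{1+V},\qquad\text{and consequently}\qquad\epsilon\,(1+Q)\ge c .$$

Part (ii) applies to the utility $\log(0.001+a)$ used in [1]. It rules out the trade-off $[O(1/K),O(\sqrt K)]$ for Algorithm 1, however $\beta$ depends on $K$. Algorithm 2 does attain this trade-off.

**THEOREM 3 (THE LIMIT IS ATTAINED).** *On every network, for all $K\ge1$, $t\ge0$ and $T\ge1$, Algorithm 2 satisfies*
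$$\epsilon\le\frac CK,\qquad\mathbb E\|q[t]\|^2\le C\min\{t,K\},\qquad\mathrm{Err}(T)\le\frac{C}{\min\{T,K\}} .$$
*The constant depends only on $N$, $G$, $S$, the utilities and a positive lower bound on $\min_na_n^*$.*

The last theorem uses standard arguments to show that the rate guarantee is tight as well. For a related converse on utility, see [17].

**THEOREM 4 (ACCURACY AND CONVERGENCE).**

*(i) On any network where $\max_{s\in\mathcal C_\pi}\lambda^*\cdot s$ is not constant in $\pi$, every weight rule with $Q<\infty$ satisfies $(1+Q)^2\limsup_T\mathrm{Err}(T)\ge c$.*

*(ii) Fix a weight rule, together with its tie-breaking and injection law, that does not depend on $r$. For each $T\ge1$ there is $r\in[1/4,3/8]$ such that $\mathrm{Err}(T)\ge1/(512\,T)$ on $\mathcal T_r$.*

### 4.3 Discussions

**1) Why shared weights cost delay:** On $\mathcal T_{1/2}$, optimality requires serving link 2 whenever it is ON. MaxWeight does so only if $\lambda_2\ge\lambda_1$, and then source 1 sends at least as fast as source 2. Apart from wasting service, the only way to push $q_1-q_2$ down is therefore to take opportunities away from link 2. A rule with queue-length $Q$ must take them at rate $\Omega(1/Q)$. This biases the average rates and costs $\Omega(1/Q^2)$ in utility.

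Without shared weights the difficulty disappears. Serve link 2 when it is ON and link 1 otherwise, and inject $a[0]=(1,1)$ and $a[t]=s[t-1]$. This gives $\epsilon=0$ and $Q=1$.

**Table 1: Smallest queue-length on $\mathcal T_{1/2}$ at gap at most $\epsilon$, as $\epsilon\to0$, for $U_0\in C^3$.**

| Controllers | Queue-length |
|---|---|
| QCA | $\Theta(1/\epsilon)$ |
| Nesterov or heavy ball, best constant parameters | $\Theta(1/\epsilon)$ |
| All weight rules (attained by Algorithm 2) | $\Theta(1/\sqrt\epsilon)$ |
| Not restricted by (2) | $O(1)$ |

The optimum of $\mathcal T_{1/2}$ is degenerate: the constraint $s_2\le1/2$ is tight but has multiplier zero. We do not claim that every network is equally hard. However, if the controller's rate must stay within $O(1/\sqrt K)$ of $a^*$ in mean square, then $Q=\Omega(\sqrt K)$ on every network covered by Theorem 4(i).

**2) What remains of the analysis in [1]:** Lemma 2 of [1] infers from the eigenvalues $1$ and $\beta$ that the map $(v,v')\mapsto((1+\beta)v-\beta v',v)$ is non-expansive. In the Euclidean norm used there, this fails already at $v'=0$. The drift bound behind [1, Theorems 2 and 4] relies on that inference. In our setting, Theorem 2(i) recovers the queue bound of [1], and also its utility bound for each fixed $\beta$. What fails is the uniformity of the utility bound in $\beta$. The symmetric examples simulated in [1] cannot show the bias between links that causes the loss.

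**3) The three-way trade-off:** The constant in Theorem 3 is uniform over $\mathcal T_r$ for $r\in[1/4,3/4]$. On this family, gap $O(1/K)$ requires worst-case queue-length $\Omega(\sqrt K)$, however slowly a rule converges. Reaching $\mathrm{Err}(T)=O(1/K)$ without knowing $r$ requires $T=\Omega(K)$, however long the queues are. Algorithm 2 meets both bounds at once.

### 4.4 Proofs of the Main Theorems

We first set up two tools.

**Averages.** Write $\langle X\rangle=\lim\frac1T\sum_{t<T}\mathbb EX[t]$, along a sequence of horizons that is thinned whenever needed for the limit to exist. Along any such sequence, $\langle\|q\|_1\rangle\le Q$ and $U(a^*)-U(\langle a\rangle)\le\epsilon$. Either inequality becomes an equality for a suitable sequence.

If $\mathbb E|X[t]|=o(t)$, then $\langle\Delta X\rangle=0$, and time shifts do not change $\langle X\rangle$. This applies to the queues whenever $Q<\infty$, because bounded increments give $(\mathbb E\|q[T]\|_1)^2\le2NG\sum_{t\le T}\mathbb E\|q[t]\|_1$.

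**Duality.** Let $g[t]=\alpha(\lambda[t])-\mathbb E_ts[t]$, and define
$$D(\nu)=\max_{a\in[0,G]^N}\{U(a)-\nu\cdot a\}+\max_{s\in\bar{\mathcal C}}\nu\cdot s .$$
Then $D(\nu)\ge D(\lambda^*)=U(a^*)$. By (2), $\mathbb E_ts[t]$ maximizes $\lambda[t]\cdot s$ over $\bar{\mathcal C}$. Hence, for every $\nu$,

$$D(\lambda)=U(\alpha(\lambda))-\lambda\cdot g,\qquad(\lambda-\nu)\cdot g\le D(\nu)-D(\lambda).\tag{6}$$

Jensen's inequality now gives

$$U(a^*)-U(\langle a\rangle)\le-\langle\lambda\cdot g\rangle.\tag{7}$$

#### Proof of Theorem 1

*Step 1): The Drift Needed to Confine a Noisy Process.*

**LEMMA 1.** *Let $X[t]$ be $\mathcal F_t$-measurable, with $\mathbb E|X[t]|=o(t)$ and $\langle|X|\rangle<\infty$. Suppose $\Delta X=\xi+f$, where $|\xi|,|f|\le J$, $\mathbb E_t\xi=0$ and $\mathbb E_t\xi^2\ge\sigma^2$. Then $\langle f\rangle=0$ and*
$$2\langle f^-\rangle=\langle|f|\rangle\ge\frac{\sigma^2}{4(\langle|X|\rangle+J)} .$$

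PROOF. The equalities follow from $\langle\Delta X\rangle=0$. Put $B=2(\langle|X|\rangle+J)$. Let $H$ be even with $H''(v)=(1-|v|/B)^+$, so that $|H'|\le B/2$. Taylor's formula gives
$$H(X+\xi+f)-H(X)\ge H'(X)\xi+\frac{\xi^2}{2}\Big(1-\frac{|X|+J}{B}\Big)^+-\frac B2|f| .$$
Conditioning on $\mathcal F_t$ and averaging yields $0\ge\sigma^2/4-(B/2)\langle|f|\rangle$. □

*Step 2): The Queue Difference.* On $\mathcal T_r$, let $\chi[t]$ indicate that link 2 is ON. Define
$$d=q_1-q_2,\qquad x=\lambda_1-\lambda_2,\qquad h=\alpha_0(\lambda_1)-\alpha_0(\lambda_2),$$
$$\ell=1-s_1-s_2+u_1+u_2,\qquad m=\chi-s_2+u_2 .$$
Here $\ell\in[0,1]$ is the total lost service, and $m\in[0,1]$ is the opportunity missed by link 2. Note that $u_2\le\ell$. From (1), $\Delta d=\xi+f$, where

$$\xi=(a_1-a_2-h)+2(\chi-r),\qquad f=h+\ell-2m+2r-1 .\tag{8}$$

Both terms are bounded, and $\mathbb E_t\xi=0$. Conditional independence gives $\mathbb E_t\xi^2\ge4r(1-r)\ge3/4$. Since $\langle\Delta q\rangle=0$,

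$$\delta:=\langle m\rangle=r-\langle a_2\rangle,\qquad\iota:=\langle\ell\rangle=1-\langle a_1\rangle-\langle a_2\rangle.\tag{9}$$

*Step 3): Negative Drift Requires Missed Opportunities.* If $x>0$, MaxWeight sets $s_2=0$, so $m\ge\chi$. Since $x$ is $\mathcal F_t$-measurable,

$$r\,\langle\mathbb 1\{x>0\}\rangle\le\delta.\tag{10}$$

Demand is nonincreasing, so $h^-\le G\,\mathbb 1\{x>0\}$. Also $f^-\le h^-+2m+|2r-1|$. Lemma 1 therefore gives

$$\frac{c}{1+\langle|d|\rangle}\le\langle|f|\rangle\le C\big(\delta+|r-1/2|\big).\tag{11}$$

By (9), $\langle a\rangle\in\bar{\mathcal C}$. Strong concavity and the optimality of $a^*$ imply $\epsilon\ge\frac\phi2\|\langle a\rangle-a^*\|^2$. Hence

$$\delta\le|r-1/2|+\sqrt{2\epsilon/\phi}.\tag{12}$$

Combining (11), (12) and $\langle|d|\rangle\le Q$ proves the theorem. □

#### Proof of Theorem 2

*Step 1): A Conservation Law.* We claim that $w[t]\ge q[t]$ and

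$$w[t]=\beta w[t-1]+q[t]+\theta\,\Delta q[t-1].\tag{13}$$

Both statements hold at $t=0$. If they hold at $t$, the argument of the projection in (3) equals
$$\beta w[t]+q[t+1]+\theta\Delta q[t]\ \ge\ (\beta-\theta)q[t]+(1+\theta)q[t+1]\ \ge\ q[t+1].$$
So the projection is inactive, and both statements hold at $t+1$.

In particular, link $n$ injects nothing while $q_n\ge KU_n'(0)$. For fixed parameters, $q$ is therefore bounded, and by (13) so is $w$. Averaging (13) gives $\langle q\rangle=V\langle\lambda\rangle$.

*Step 2): Proof of Part (i).* For $\nu\ge0$, non-expansiveness of the projection in (1) gives
$$\tfrac12\,\mathbb E_t\,\Delta\|q-V\nu\|^2\le(q-V\nu)\cdot g+NG^2/2 .$$
By (13), $q[t]=V\lambda[t]+\beta K(\lambda[t]-\lambda[t-1])-\theta\Delta q[t-1]$. By (6),
$$(\lambda[t]-\lambda[t-1])\cdot g[t]\le D(\lambda[t-1])-D(\lambda[t]),$$
and the right side averages to zero. Also $|\Delta q[t-1]\cdot g[t]|\le NG^2$. It follows that
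$$-\langle(\lambda-\nu)\cdot g\rangle\le\frac{3NG^2}{2V}.$$
Taking $\nu=0$ and using (7) bounds $\epsilon$. Taking $\nu=\lambda^*$ and using (6) gives $\langle D(\lambda)\rangle-U(a^*)\le C/V$.

Now choose $s=a^*$ in the definition of $D$. Since $0<a_n^*<G$,
$$D(\lambda)-U(a^*)\ge\sum_n\int_{\lambda_n^*}^{\lambda_n}(a_n^*-\alpha_n(v))\,dv\ge c\sum_n\min\big\{|\lambda_n-\lambda_n^*|,\,|\lambda_n-\lambda_n^*|^2\big\}.$$
By Cauchy–Schwarz, and because $\lambda_n^*$ is interior to $I_n$,

$$\langle|\lambda_n-\lambda_n^*|\rangle\le C(V^{-1/2}+V^{-1}),\qquad\langle\mathrm{dist}(\lambda_n,I_n)\rangle\le C/V.\tag{14}$$

Together with $\langle q\rangle=V\langle\lambda\rangle$, this proves (i).

*Step 3): Setting Up Part (ii).* Part (i) gives $1+V\le C(1+Q)$, so it suffices to prove $\epsilon\ge c/(1+V)$. If $V\le1$, then $Q\le C$ and Theorem 1 gives the claim. So let $V\ge1$ and suppose that
$$\epsilon\le\eta^2/V .$$
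We derive a contradiction when $\eta\in(0,1)$ is below a threshold that depends only on $U_0$ and $G$. The constants $c,C$ will not depend on $\eta$.

We keep the notation of the previous proof, with $r=1/2$. Concavity gives $\epsilon\ge U_0'(1/2)\,\iota$. With (12), this yields

$$V\delta^2\le C\eta^2,\qquad\delta\le C\eta,\qquad V\iota\le C\eta^2.\tag{15}$$

Since $\langle|d|\rangle\le Q\le CV$, (11) gives $V\delta\ge c$. Thus $\iota\le\delta/2$ for small $\eta$.

From $\langle f\rangle=0$ we get $\langle h\rangle=2\delta-\iota$. By (10), $\langle|h|\rangle=\langle h\rangle+2\langle h^-\rangle\le C\delta$. Moreover $|x|\le\Phi|h|+\sum_n\mathrm{dist}(\lambda_n,I_n)$. Using (11) and (14), we have

$$V\delta\ge c,\qquad\iota\le\delta/2,\qquad\langle|f|\rangle+\langle|x|\rangle\le C\delta.\tag{16}$$

Finally, subtracting the two coordinates of (13) gives

$$K\Delta x[t]=d[t+1]+\theta\Delta d[t]-Vx[t].\tag{17}$$

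Equations (8) and (17) describe a noisy oscillator with position $x$ and momentum $d$. The next two steps control its amplitude. Put $R=\sqrt K\,\delta$ and $j=\lceil\sqrt K\rceil$, and note that $K\ge V\ge1$.

*Step 4): The Queue Difference Is at Most of Order $R$.* Summing (17) over $j$ slots gives
$$\sum_{i=1}^jd[t+i]=K(x[t+j]-x[t])+V\sum_{i=0}^{j-1}x[t+i]-\theta(d[t+j]-d[t]).$$
The $\xi[t]$ are bounded martingale differences. So (16) gives $\langle|d[t+i]-d[t]|\rangle\le C(\sqrt j+j\delta)$ for $i\le j$. Replace each term on the left by $d[t]$, divide by $j$, and average absolute values. This yields
$$\langle|d|\rangle\le C\big(R+V\delta+K^{1/4}\big).$$
Insert this into (11) and use $K^{1/4}\delta=\sqrt{R\delta}$ to get
$$c\le\delta+V\delta^2+R\delta+\sqrt{R\delta}.$$
By (15), this forces $R\delta\ge c$ for small $\eta$. Then $K^{1/4}=R/\sqrt{R\delta}\le CR$ and $V\delta=R\cdot V\delta^2/(R\delta)\le CR$. Therefore

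$$R\delta\ge c,\qquad\langle|d|\rangle\le CR.\tag{18}$$

*Step 5): $R$ Is at Most of Order $V$.* By (13), $K\Delta\lambda_n[t]=q_n[t+1]+\theta\Delta q_n[t]-V\lambda_n[t]$. Hence $\langle|\Delta\lambda_n|\rangle\le CV/K$. Since $\alpha_0$ is Lipschitz, the variation $M[t]=\sum_{i=0}^{j-1}|\Delta h[t+i]|$ satisfies $\langle M\rangle\le CjV/K$.

Suppose $h[t]>M[t]$. In each of the slots $t,\dots,t+j-1$, we then have $h\ge h[t]-M[t]>0$. In such a slot $x<0$, so $s_2=\chi$ and $m=u_2\le\ell$, which gives $f\ge h-\ell$. Summing $\Delta d=\xi+f$ yields
$$j\,(h[t]-M[t])\le|d[t+j]|+|d[t]|+\Big|\sum_{i=0}^{j-1}\xi[t+i]\Big|+\sum_{i=0}^{j-1}\ell[t+i].$$
This inequality holds trivially when $h[t]\le M[t]$. Averaging it, and using $\langle h\rangle=2\delta-\iota$ and $\langle|d|\rangle\le CV$, we obtain
$$\delta\le2\delta-2\iota\le C\big(V/\sqrt K+K^{-1/4}\big).$$
Multiply by $\sqrt K$. By (16), $K^{1/4}=\sqrt{R/\delta}\le C\sqrt{RV}$. So $R\le C(V+\sqrt{RV})$, and therefore

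$$R\le CV.\tag{19}$$

*Step 6): Energy Balance.* Let $\mu=1/|U_0''(1/2)|$, and define
$$W(x)=\tfrac\mu2x^2+x^+,\qquad\mathcal E=\tfrac12d^2+KW(x),\qquad p=\mu x+2\,\mathbb E_t(\chi-s_2).$$
The term $2\,\mathbb E_t(\chi-s_2)$ equals $1$ if $x>0$, equals $0$ if $x<0$, and lies in $[0,1]$ if $x=0$. So $p$ is a subgradient of the convex function $W$ at $x$, whatever the tie-breaking. By (17),

$$\Delta\mathcal E\ \ge\ Z:=d\,(\Delta d+p)+\tfrac12(\Delta d)^2+(1+\theta)\,p\,\Delta d-Vxp.\tag{20}$$

Channel noise adds energy through $\frac12(\Delta d)^2$. The following proposition, proved in Appendix A, shows that the other terms are too small to remove it.

**PROPOSITION 1.** *Under the assumptions of Step 3, put $L=\eta^{-1/3}R$ and $\omega=(1-\mathcal E/L^2)^+$. For sufficiently small $\eta$,*
$$\langle\omega Z\rangle\le C\eta^{1/3}\qquad\text{and}\qquad\langle\omega Z\rangle\ge\tfrac12-C\eta^{1/3}.$$

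These bounds are incompatible for small $\eta$, which proves (ii). □

#### Proof of Theorem 3

Write $k=k_t$, $e_n=z_n-\lambda_n^*$ and $Y=\sum_n(e_n^2+\psi_n^2)$. Note that $\lambda_n^*\in\mathcal Z_n$ and $q_0\ge64G$.

*Step 1): Deterministic Bounds.* We have $\psi_n\ge-b/q_0=-\phi S$. Hence
$$\lambda_n\ge U_n'(S)-\phi S\ge U_n'(2S)\ge U_n'(G)\ge0 .$$
If $q_n\le S$, then $y_n^2\le4q_0^2\le4G^2k$, and so $\psi_n\le-b/(2y_n)\le-\phi S/4$. Service can be unused only in this case. Therefore

$$\psi_nu_n\le0,\qquad u_n\le C\psi_n^2.\tag{21}$$

The quantity $\psi_n$ is also bounded above. It is negative at time zero, increasing in $y_n$, and decreasing in $k$. In one slot it rises by at most a constant. If $\psi_n\ge\Phi S$, then $\lambda_n\ge U_n'(0)$, so nothing is injected and $\psi_n$ cannot rise. Thus $|\psi_n|\le C$. Clearly $|e_n|\le C$, and (5) gives $|\Delta e_n|\le C/k$.

*Step 2): A Lyapunov Function.* For $v>0$, let $P(v)$ be $2\Phi v^2-b\ln v$ minus its minimum value. Define
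$$\mathcal L[t]=\sum_n\Big[\frac{k}{8\Phi}e_n^2+P\big(y_n/\sqrt k\big)\Big].$$
The function $P$ is $4\Phi$-strongly convex, so $P\le(P')^2/(8\Phi)$. Since $P'(y_n/\sqrt k)=\sqrt k\,\psi_n$, we get $0\le\mathcal L\le kY/(8\Phi)$.

We bound the change of the $n$-th summand in three parts.

- With $k$ fixed, the update (5) changes the first term by at most $e_n(a_n-s_n)+e_n\psi_n/(2\Phi)+C/k$.

- With $k$ fixed, the second term changes by at most $\psi_n\Delta q_n+2G^2b/y_n^2+C/k$. This is Taylor's formula, with $|\Delta q_n|\le G\le y_n/2$. By (21), $\psi_n\Delta q_n\le\psi_n(a_n-s_n)$. Furthermore,
$$b/y_n=\psi_n^-+\min\{b/y_n,\,4\Phi y_n/k\}\le\psi_n^-+\sqrt{4\Phi b/k}.$$
Hence $2G^2b/y_n^2=(b/y_n)^2/(16\Phi)\le(\psi_n^-)^2/(8\Phi)+C/k$.

- Replacing $k_t$ by $k_{t+1}\in[k_t,k_t+1]$ then adds at most $e_n[t+1]^2/(8\Phi)+b/(2k)\le e_n^2/(8\Phi)+C/k$.

Adding these bounds and using $\lambda-\lambda^*=e+\psi$ gives

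$$\mathbb E_t\Delta\mathcal L\le(\lambda-\lambda^*)\cdot g+\sum_n\Big[\frac{e_n\psi_n}{2\Phi}+\frac{e_n^2+(\psi_n^-)^2}{8\Phi}\Big]+\frac Ck.\tag{22}$$

*Step 3): Negative Drift.* The points $\mathbb E_ts$ and $a^*$ maximize $\lambda\cdot s$ and $\lambda^*\cdot s$, respectively, over $\bar{\mathcal C}$. So $(\lambda-\lambda^*)\cdot g\le(\lambda-\lambda^*)\cdot(\alpha(\lambda)-a^*)$. We claim that

$$A_n:=(e_n+\psi_n)(\alpha_n(\lambda_n)-a_n^*)+\frac{e_n\psi_n}{2\Phi}\le-\frac{e_n^2+(\psi_n^-)^2}{4\Phi}-c\,(\psi_n^+)^2.\tag{23}$$

If $\lambda_n\in I_n$, then $-U_n''\le\Phi$ gives
$$A_n\le-\frac{(e_n+\psi_n)^2}{\Phi}+\frac{e_n\psi_n}{2\Phi}\le-\frac{e_n^2+\psi_n^2}{4\Phi}.$$

Otherwise $\lambda_n>U_n'(0)$ by Step 1. Then $\alpha_n(\lambda_n)=0$, $\psi_n>0$ and $e_n+\psi_n>0$. Also $e_n\le U_n'(0)-\lambda_n^*\le\Phi a_n^*$. If $e_n\ge0$, this gives
$$A_n\le-e_n^2/\Phi-a_n^*\psi_n/2 .$$
If $e_n<0$, then $|e_n|<\psi_n$ and
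$$A_n=-a_n^*(\psi_n-|e_n|)-\frac{|e_n|\psi_n}{2\Phi}\le-\frac{e_n^2}{4\Phi}-\psi_n\min\Big\{a_n^*,\frac{\psi_n}{4\Phi}\Big\}.$$
Since $\psi_n\le C$ and $a_n^*>0$, (23) holds in both cases.

Substituting (23) into (22) yields

$$\mathbb E_t\Delta\mathcal L\le-cY+C/k_t.\tag{24}$$

*Step 4): The Three Guarantees.* Since $Y\ge8\Phi\mathcal L/k_t$, (24) implies $\mathbb E\mathcal L[t+1]\le(1-c/k_t)\,\mathbb E\mathcal L[t]+C/k_t$, where we may take $c\le1$. As $\mathcal L[0]\le C$, induction gives $\mathbb E\mathcal L[t]\le C$ for all $t$. Because $v^2\le C(1+P(v))$, we obtain $\mathbb E\|q[t]\|^2\le Ck_t$. With $q[0]=0$, this is the queue bound.

Summing (24) over $T\le t<2T$ gives $\sum\mathbb EY[t]\le C(1+T/k_T)$. Since $\|\alpha(\lambda)-a^*\|^2\le2Y/\phi^2$, the bound on $\mathrm{Err}(T)$ follows.

Averaging (24) gives $\langle Y\rangle\le C/K$. Averaging (22) then gives $-\langle(\lambda-\lambda^*)\cdot g\rangle\le C/K$. By (1) and (21),
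$$-\lambda^*\cdot\langle g\rangle=\lambda^*\cdot\langle u\rangle\le C\langle Y\rangle\le C/K .$$
Adding the last two bounds and applying (7) proves $\epsilon\le C/K$. □

#### Proof of Theorem 4

(i) Let $\rho[t]=\max_{s\in\mathcal C_{\pi[t]}}\lambda^*\cdot s$. It has mean $\lambda^*\cdot a^*$ and positive variance. Apply Lemma 1 to $X=\lambda^*\cdot q$, with
$$\xi=\lambda^*\cdot(a-\alpha(\lambda))-(\rho-\lambda^*\cdot a^*),\qquad f=\lambda^*\cdot(\alpha(\lambda)-a^*)+(\rho-\lambda^*\cdot s)+\lambda^*\cdot u .$$
The last two terms of $f$ are nonnegative. Hence $\langle\|\alpha(\lambda)-a^*\|\rangle\ge c/(1+Q)$. Covering the time axis by dyadic windows shows that $\langle\|\alpha(\lambda)-a^*\|^2\rangle\le2\limsup_T\mathrm{Err}(T)$. Cauchy–Schwarz gives the claim.

(ii) We use Le Cam's two-point method. Take $r_0=1/4$ and $r_1=r_0+\tau$, with $\tau=1/(8\sqrt T)$. On both networks $a_2^*=r$. For $t<2T$, the number $\alpha_0(\lambda_2[t])$ is a randomized function of fewer than $2T$ Bernoulli$(r)$ samples. The relative entropy between the two sample laws is at most $2T\tau^2/(r_0(1-r_0))=1/6$. By Pinsker's inequality, their total variation distance is below $1/2$.

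Every real $v$ satisfies $(v-r_0)^2+(v-r_1)^2\ge\tau^2/2$. So the two mean-square errors sum to at least $\tau^2/4$ in each such slot. One of the two networks therefore has $\mathrm{Err}(T)\ge\tau^2/8=1/(512\,T)$. □

## 5. CONCLUSION

In the single-hop model studied here, $[O(1/K),O(\sqrt K)]$ is the best worst-case trade-off that weight adjustment can deliver. Nesterov and heavy-ball momentum with constant parameters do not reach it, and have the same worst-case order as QCA. A local barrier rule reaches it together with the optimal worst-case convergence order.

We have not optimized the constants of Algorithm 2, which are large. Multi-hop networks and time-varying momentum parameters are not covered by Theorems 2 and 3. It also remains open to determine the best weight-rule delay for each individual network.

## APPENDIX

## A. PROOF OF PROPOSITION 1

Write $\Lambda=\eta^{-1/3}$, so that $L=\Lambda\sqrt K\,\delta$. By (18), $L\ge c/\delta$ and $K\ge c/\delta^4$. Together with (15) and $V\ge1$, this gives

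$$\frac1L\le C\eta,\qquad\frac1K\le\frac VK\le C\eta^4,\qquad\frac{L^2}{K}\le\frac{VL^2}{K}\le C\Lambda^2\eta^2.\tag{25}$$

From the definitions,
$$|d|\le\sqrt{2\mathcal E},\qquad|x|\le C\sqrt{\mathcal E/K},\qquad|p|\le1+\mu|x|,\qquad0\le xp=\mu x^2+x^+\le2\mathcal E/K .$$
Since $\Delta d$ is bounded, (20) yields

$$|Z|\le C(1+|d|)\big(1+\sqrt{\mathcal E/K}\big)+2V\mathcal E/K.\tag{26}$$

**The upper bound.** Define $F(v)=v-v^2/(2L^2)$ for $v\le L^2$, and $F(v)=L^2/2$ for $v\ge L^2$. This function is nondecreasing on $\mathbb R$, its derivative is $L^{-2}$-Lipschitz, and $F'(\mathcal E)=\omega$. We distinguish two cases.

If $\mathcal E>2L^2$, then (25) and (26) give, for small $\eta$,
$$|Z|/\mathcal E\le C(1/L+1/\sqrt K)+2V/K\le1/2 .$$
By (20), $\mathcal E[t+1]>L^2$. So $\Delta F(\mathcal E)=0$ and $\omega=0$.

If $\mathcal E\le2L^2$, then $|d|\le2L$, and (25) and (26) give $|Z|\le C(1+|d|)$. Hence $Z^2\le C(1+L|d|)$. By (20) and the properties of $F$,
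$$\Delta F(\mathcal E)\ge F(\mathcal E+Z)-F(\mathcal E)\ge\omega Z-\frac{Z^2}{2L^2}.$$

In both cases, $\Delta F(\mathcal E)\ge\omega Z-C(L^{-2}+|d|/L)$. The process $F(\mathcal E)$ is bounded, so its increments average to zero. Using $\langle|d|\rangle\le CR$ from (18),
$$\langle\omega Z\rangle\le C(\eta^2+1/\Lambda)\le C\eta^{1/3}.$$

**The lower bound.** The weight $\omega\in[0,1]$ is $\mathcal F_t$-measurable and vanishes unless $\mathcal E<L^2$. On that event, (19) and (25) give

$$|d|\le C\Lambda V,\qquad|x|\le C\Lambda\delta,\qquad Vxp\le C\Lambda^2\eta^2.\tag{27}$$

We treat the four terms of $Z$ in order.

*First term.* By (8) and the definitions of $m$ and $p$,
$$\mathbb E_t(\Delta d+p)=h+\mu x+\mathbb E_t(\ell-2u_2),\qquad|\ell-2u_2|\le\ell .$$
Let $\lambda_0=U_0'(1/2)$, the common value of $\lambda_1^*$ and $\lambda_2^*$. For almost every $v$ we have $|\alpha_0'(v)+\mu|\le C|v-\lambda_0|$. Inside $I_1$, this holds because $\alpha_0'(v)=1/U_0''(\alpha_0(v))$ is Lipschitz when $U_0\in C^3$. Outside $I_1$, it holds because $\alpha_0'(v)=0$ and $|v-\lambda_0|\ge c$. Integrating from $\lambda_2$ to $\lambda_1$ gives
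$$|h+\mu x|\le C|x|\,\big(|\lambda_1-\lambda_0|+|\lambda_2-\lambda_0|\big).$$
By (14), (15) and (27),
$$\big|\langle\omega\,d\,(\Delta d+p)\rangle\big|\le C\Lambda V\big(\Lambda\delta\,V^{-1/2}+\iota\big)\le C\Lambda^2\eta .$$

*Second term.* We have $(\Delta d)^2\ge\xi^2-C|f|$, and $\mathbb E_t\xi^2\ge1$ because $r=1/2$. By (16), $\langle\omega(\Delta d)^2\rangle\ge\langle\omega\rangle-C\delta$. Moreover,
$$1-\omega=\min\{1,\mathcal E/L^2\}\le\mathbb 1\{x>0\}+\frac{|d|+\sqrt{\mu K}\,|x|}{L}.$$
By (10), (16) and (18), the right side has average at most $2\delta+C/\Lambda$. Therefore
$$\tfrac12\langle\omega(\Delta d)^2\rangle\ge\tfrac12-C(\eta+1/\Lambda).$$

*Third term.* Since $0\le\chi-s_2\le m$, we have $\langle|p|\rangle\le\mu\langle|x|\rangle+2\delta\le C\eta$. Hence $|\langle\omega(1+\theta)p\,\Delta d\rangle|\le C\eta$.

*Fourth term.* By (27), $\langle\omega Vxp\rangle\le C\Lambda^2\eta^2$.

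Adding the four estimates gives
$$\langle\omega Z\rangle\ge\tfrac12-C(1/\Lambda+\Lambda^2\eta)\ge\tfrac12-C\eta^{1/3}.$$
□
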